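# Pointwise density of harmonically confined particles with power-law repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ classical particles on a line in a harmonic trap, with pair repulsion $\propto|x_i-x_j|^{-k}$, $k>-2$. Their scaled average density is known to converge weakly to an explicit profile, which does not depend on the inverse temperature $\beta$ as long as $\beta L_N^2\to\infty$, where $L_N$ is the size of the gas. We ask when, in this range of temperatures, the convergence holds point by point. For every $k\ge-1$ we find an explicit threshold $\beta_N^*$. For $\beta\ll\beta_N^*$ the convergence is locally uniform inside the support. For $\beta\gg\beta_N^*$ the density breaks into spikes and its $L^1$ distance from the profile tends to the largest possible value. The second statement is also proved for $-2<k<-1$. For $k>0$ we compute the density inside the support at the threshold: it is the profile multiplied by a Jacobi theta function with an explicit, position-dependent amplitude. As a consequence, at fixed $\beta$ and for $k\neq-1$, the profile is the pointwise limit of the average density if and only if $-1<k<2$.

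***Introduction:*** The harmonically confined Riesz gas consists of $N$ particles on a line with Boltzmann weight $\propto e^{-\beta E}$, where

$$
E=\frac12\sum_{i=1}^N x_i^2+\sum_{i<j}v(|x_i-x_j|),\qquad v(r)=J\,\mathrm{sgn}(k)\,r^{-k}.\tag{1}
$$

Here $J>0$ and $k>-2$ are fixed, $v(r)=-J\ln r$ for $k=0$, and $\beta$ may depend on $N$. Let $\langle\rho_N(x)\rangle=N^{-1}\sum_i\langle\delta(x-x_i)\rangle$ be the average density, and put

$$
n_N(y)=L_N\langle\rho_N(L_Ny)\rangle,\qquad
L_N=\begin{cases}N^{1/(k+2)},&k<1,\\ (N\ln N)^{1/3},&k=1,\\ N^{k/(k+2)},&k>1.\end{cases}
$$

Agarwal, Dhar, Kulkarni, Kundu, Majumdar, Mukamel and Schehr [1] found by a saddle point method that, for $\beta L_N^2\to\infty$, the scaled density $n_N$ approaches

$$
\rho(y)=A\,(R^2-y^2)^{\gamma}\,\mathbf 1_{|y|<R}.\tag{2}
$$

For $k<1$ one has $\gamma=(k+1)/2$ and $A=\cos(\pi k/2)/[\pi J|k|(k+1)]$, with $A=1/(\pi J)$ at $k=0$ and $A=1/(2J)$ at $k=-1$. For $k\ge1$ one has $\gamma=1/k$ and $A=[2J\zeta_k(k+1)]^{-1/k}$, where $\zeta_k=\zeta(k)$ for $k>1$ and $\zeta_1=1$. The radius $R$ is fixed by $\int\rho=1$.

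The derivation involves a coarse graining, so it identifies only the weak limit of $n_N$. Is $\rho(y)$ also the limit of the number $n_N(y)$? The simulations in [1] show oscillations around (2) at the larger values of $|k|$, which are ascribed there to finite $N$.

The three classical examples suggest that the answer depends on $k$. For the one-component plasma, $k=-1$, the density stays periodically modulated at low temperature, as shown by Kunz [2] and by Brascamp and Lieb [3]. For the log-gas, $k=0$, exact formulas give pointwise convergence for $\beta=1$ and for even $\beta$ [4], while a freezing transition occurs at $\beta\asymp\ln N$ [5]. The Calogero–Moser model, $k=2$, has the same ground state as the log-gas but different thermal fluctuations [6].

For other $k$, the weak law has been made rigorous through large deviation principles [7–9], ground state asymptotics [10] and the solution of the variational problem [11]. In the long-range regime there are local laws down to the microscopic scale [12], and optimal rigidity and a central limit theorem on the circle [13]. For homogeneous gases there are displacement bounds when $k<0$ [14] and crystallization in the zero-temperature limit [15]. Fluctuations have also been computed in the harmonic approximation, by saddle point methods and by linear response [16–18]. To our knowledge, none of these results determines the value of $n_N$ at a point.

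We show that this value is governed by the parameter

$$
\tau=\frac{\beta_N^*}{\beta},\qquad
\beta_N^*=\begin{cases}N^{|k|(k+1)/(k+2)},&-2<k<0,\\ \ln N,&k=0,\\ N/L_N^2,&k>0.\end{cases}\tag{3}
$$

Label the particles in increasing order, and let $\theta_N$ be the piecewise linear function with $\theta_N(\langle x_i\rangle/L_N)=i$. Let $P_n$ be the orthonormal (Gegenbauer) polynomials of $\rho$. For $k>0$ define

$$
V(y)=\sum_{n=0}^\infty\frac{P_n(y)^2}{\lambda_n},\qquad
\lambda_n=\begin{cases}\dfrac{\Gamma(n+k+2)}{n!\,\Gamma(k+2)},&0<k<1,\\[2mm] (n+1)\left(1+\dfrac{kn}{2}\right),&k\ge1.\end{cases}\tag{4}
$$

This function is finite and continuous on $(-R,R)$.

**Theorem.** *Let $k>-2$ and $\beta L_N^2\to\infty$.*

*(a) If $k\ge-1$ and $\tau\to\infty$, then $n_N\to\rho$ uniformly on compact subsets of $(-R,R)$, and in $L^1(\mathbb R)$.*

*(b) If $\tau\to0$, then $\int|n_N-\rho|\,dy\to2$.*

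*(c) If $k>0$ and $\tau\to\tau_0\in(0,\infty)$, then, uniformly on compact subsets of $(-R,R)$, we have $\theta_N'/N\to\rho$ and*

$$
n_N(y)=\rho(y)\Big[1+2\sum_{l=1}^\infty e^{-2\pi^2l^2\tau_0\,\rho(y)^2V(y)}\cos\big(2\pi l\,\theta_N(y)\big)\Big]+o(1).\tag{5}
$$

Integrating (5) against $\cos2\pi\theta_N$ over a compact interval shows that there is no $L^1$ convergence in case (c). So for $k>0$ the condition $\tau\to\infty$ is necessary as well as sufficient.

Now fix $\beta$. The threshold $\beta_N^*$ diverges for $-1<k<2$, equals $1$ for $k=-1$ and $k=2$, and tends to zero otherwise. Pointwise convergence implies $L^1$ convergence by Scheffé's lemma, so we obtain the following.

**Corollary.** *Fix $\beta>0$ and $k>-2$ with $k\ne-1$. Then $n_N\to\rho$ pointwise on $(-R,R)$ if and only if $-1<k<2$. For $k<-1$ and for $k>2$, $\int|n_N-\rho|\to2$.*

Thus for $k<-1$ and for $k\ge2$ the oscillations survive the limit $N\to\infty$. For the Calogero–Moser model, $R^2=2\sqrt J$, $\lambda_n=(n+1)^2$ and $V(R\cos\phi)=\phi(\pi-\phi)/(2\sin^2\phi)$. At $y=R\cos\phi$, Eq. (5) becomes

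$$
\frac{n_N(y)}{\rho(y)}=1+2\sum_{l\ge1}\exp\Big(-\frac{2l^2\phi(\pi-\phi)}{\beta\sqrt J}\Big)\cos\big(2\pi l\theta_N(y)\big)+o(1).\tag{6}
$$

By symmetry $\theta_N(0)=(N+1)/2$. For $\beta=2$ and $J=1$, the ratio $n_N(0)/\rho(0)$ therefore tends to about $1.17$ along odd $N$ and to about $0.83$ along even $N$. For the log-gas, which also has a semicircular profile, it tends to $1$.

The proof rests on two observations. First, every mean gap decreases when particles are added on either side of it, and this turns the weak law into a law for each single gap. The underlying monotonicity of the gap dynamics was found by Tsai [19] for Dyson's model. Second, the position of each labelled particle has a log-concave density, and this turns variance bounds into pointwise estimates. Convexity in the ordered positions is a classical tool [3]; see [13, 20] for recent uses. For $k<-1$ convexity fails, and we use the optimality of the equally spaced lattice [23] instead. The main steps follow, and the remaining proofs are in the Supplementary Material (SM).

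***Spacing and fluctuations:*** Let $a=L_N/N$ and $\xi_i=x_i/a$. On the chamber $\xi_1<\dots<\xi_N$ the weight is $e^{-U}$, where

$$
U=\frac HT,\qquad H=\frac\kappa2\sum_i\xi_i^2+\sum_{i<j}v(\xi_j-\xi_i),\qquad T=\frac{a^k}{\beta},\qquad\kappa=a^{k+2}.
$$

So $\kappa=N^{-1-k}$, $N^{-2}\ln N$, $N^{-2}$ for $k<1$, $k=1$, $k>1$ respectively. Likewise $\tau=T$, $T\ln N$, $T/(N\kappa)$ for $k<0$, $k=0$, $k>0$.

Let $p_j$, $m_j$ and $\sigma_j$ be the density, mean and standard deviation of $\xi_j$, and let $g_j=\xi_{j+1}-\xi_j$. Then

$$
n_N(y)=\sum_{j=1}^Np_j(Ny).\tag{7}
$$

Let $Y:(0,1)\to(-R,R)$ be the quantile function of $\rho$. The *bulk* is the set of labels $B_\delta=\{\delta N\le j\le(1-\delta)N\}$, for an arbitrary small fixed $\delta>0$. Constants $c,C$ may depend on $k,J,\delta$, and $N$ is always large.

Assume $k\ge-1$. Then $v''\ge0$, and the Hessian form

$$
H''(u)=\kappa\sum_iu_i^2+\sum_{i<j}v''(\xi_j-\xi_i)(u_j-u_i)^2
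$$

is positive. By Prékopa's theorem, every nonzero linear function of $\xi$ has a log-concave density. We use three standard facts about such densities.

* **(L1)** If $p$ has mean $m$ and variance $\sigma^2$, then $p(x)\le C\sigma^{-1}e^{-c|x-m|/\sigma}$, with universal constants.
* **(L2)** A positive log-concave variable satisfies $\langle X^r\rangle\le C_r\langle X\rangle^r$ for $r\ge0$.
* **(L3)** If log-concave laws converge weakly to a nondegenerate law, the limit is log-concave. The densities then converge locally uniformly away from the (at most two) discontinuities of the limiting density [21, Theorem 2.1].

We also use the Brascamp–Lieb inequality [3]:

$$
\operatorname{Var}(\ell\cdot\xi)\le T\Big\langle\sup_u\frac{(\ell\cdot u)^2}{H''(u)}\Big\rangle\qquad(\ell\in\mathbb R^N).\tag{8}
$$

In particular $\sigma_j^2\le T/\kappa=N^2/(\beta L_N^2)$, so $\max_j\sigma_j=o(N)$.

**Proposition 1.** *Let $k\ge-1$ and $\beta L_N^2\to\infty$. If $i/N\to s\in(0,1)$, then $m_i/N\to Y(s)$ and $\langle g_i\rangle\to Y'(s)=1/\rho(Y(s))$.*

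*Proof.* The first limit is the weak law (SM, Sec. I A). Let $G(p,q)$ be the mean of $x_{p+1}-x_p$ in the gas of $p+q$ particles at inverse temperature $\beta$. By SM, Sec. I B, $G$ is nonincreasing in each argument. With $n=\lfloor\varepsilon N\rfloor$, this gives

$$
\frac1n\sum_{l=0}^{n-1}G(i+l,\,N+n-i-l)\ \le\ G(i,N-i)\ \le\ \frac1n\sum_{l=1}^{n}G(i-l,\,N-n-i+l).
$$

Both sums telescope. The left side is $\langle x_{i+n}-x_i\rangle/n$ in the gas of $N+n$ particles, and the right side is $\langle x_i-x_{i-n}\rangle/n$ in the gas of $N-n$ particles. Divide by $a$ and apply the weak law to these two gases. The two sides tend to

$$
\frac{1+O(\varepsilon)}{\varepsilon}\Big[Y\Big(\frac{s+\varepsilon}{1+\varepsilon}\Big)-Y\Big(\frac{s}{1+\varepsilon}\Big)\Big]
\quad\text{and}\quad
\frac{1+O(\varepsilon)}{\varepsilon}\Big[Y\Big(\frac{s}{1-\varepsilon}\Big)-Y\Big(\frac{s-\varepsilon}{1-\varepsilon}\Big)\Big].
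$$

Both expressions tend to $Y'(s)$ as $\varepsilon\to0$. ∎

Since the sequence $i$ is arbitrary, the convergence is uniform in the bulk. Hence $m_j-m_i\asymp j-i$ for bulk labels $i<j$, and $\theta_N'/N\to\rho$ locally uniformly. The next two results are proved in SM, Secs. II and III.

**Proposition 2.** *Let $k\ge-1$ and $\beta L_N^2\to\infty$, and let $i,j$ be bulk labels.*

*(i) $\sigma_j^2\le C\tau$.*

*(ii) If $k>0$, then $\sigma_j^2\ge\tau$ and $\operatorname{Var}(\xi_j-\xi_i)\le C\tau(|j-i|/N)^\eta$, where $\eta=\min(k,1/2)$.*

*(iii) If $k\le0$, then $\operatorname{Var}(\xi_j-\xi_i)\le C|j-i|$. If also $\tau\to\infty$, then $\sigma_j\to\infty$ uniformly in the bulk.*

**Proposition 3.** *Let $k>0$, let $\tau$ be bounded, and let $i/N\to s\in(0,1)$. Then $(\xi_i-m_i)/\sqrt\tau$ converges in law to a centered Gaussian of variance $V(Y(s))$.*

***Regime 1: $\tau\to\infty$:*** To prove (a), it suffices to show that $n_N(y_N)\to\rho(y)$ whenever $y_N\to y\in(-R,R)$. Convergence in $L^1$ then follows from Scheffé's lemma.

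Choose $i$ with $m_i\le Ny_N<m_{i+1}$. Then $i/N\to s=Y^{-1}(y)$, and we fix $\delta<\min(s,1-s)$. Put $\sigma=\sigma_i$. By Proposition 2, $\sigma\to\infty$, and $\sigma_j\le C(\sigma+|j-i|^{1/2})$ for bulk $j$.

We first discard the distant labels in (7). By (L1), $p_j(x)\le C\sigma_j/(x-m_j)^2$. For bulk $j$ with $|j-i|\ge2$ we have $|Ny_N-m_j|\ge c|j-i|$. Outside the bulk, $|Ny_N-m_j|\ge cN$ and $\sigma_j=o(N)$. Thus, for large fixed $K$,

$$
\sum_{|j-i|>K\sigma}p_j(Ny_N)\le C\sum_{l>K\sigma}\frac{\sigma+\sqrt l}{l^2}+o(1)\le\frac C{\sqrt K}+o(1).\tag{9}
$$

The remaining particles move together. Indeed, Proposition 2 and $\sigma=o(N)$ give

$$
\max_{|j-i|\le K\sigma+1}\operatorname{Var}(\xi_j-\xi_i)=o(\sigma^2).
$$

Pass to a subsequence along which $(\xi_i-m_i)/\sigma$ converges in law. By (L1) and (L3) the limit has a log-concave density $\varphi$. For $|z|\le K$ and $j=i+\lfloor z\sigma\rfloor$, the variable $(\xi_j-m_j)/\sigma$ has the same limit. Also $(Ny_N-m_j)/\sigma\to-z/\rho(y)$ by Proposition 1.

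By (L3), $\sigma p_j(Ny_N)\to\varphi(-z/\rho(y))$ for all but at most two values of $z$. By (L1) these quantities are uniformly bounded. Dominated convergence gives

$$
\sum_{|j-i|\le K\sigma}p_j(Ny_N)\to\int_{-K}^K\varphi\big(-z/\rho(y)\big)\,dz.
$$

As $K\to\infty$ the integral tends to $\rho(y)$, whatever $\varphi$ is. With (9), this proves (a).

***Regime 2: $\tau\to0$:*** Let $k\ge-1$, and consider the union over $j\in B_\delta$ of the intervals $\{y:|Ny-m_j|\le\tau^{1/4}\}$. Its length is at most $2\tau^{1/4}$, so its mass under $\rho$ tends to zero. By Proposition 2(i) and Chebyshev's inequality, its mass under $n_N$ is at least $1-2\delta-o(1)$. Since $\delta$ is arbitrary, (b) follows. The case $-2<k<-1$ is treated in SM, Sec. IV.

***The marginal case $\tau\to\tau_0$:*** Let $k>0$, and take $y_N$ and $i$ as in Regime 1. Now $\sigma$ is bounded above and below, and (9) still holds. For each fixed value of $j-i$, Proposition 1 gives

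$$
Ny_N-m_j=\frac{\theta_N(y_N)-j}{\rho(y)}+o(1).
$$

By Proposition 3 and (L3), the density of $\xi_j-m_j$ converges locally uniformly to the Gaussian density of variance $\tau_0V(y)$. Writing $w=\tau_0\rho(y)^2V(y)$, we obtain

$$
n_N(y_N)=\rho(y)\sum_{j\in\mathbb Z}\frac{1}{\sqrt{2\pi w}}\exp\Big(-\frac{(\theta_N(y_N)-j)^2}{2w}\Big)+o(1).
$$

Poisson summation and the continuity of $\rho$ and $V$ give (5). This proves (c).

***Conclusions:*** The weak limit of the average density does not depend on the temperature when $\beta L_N^2\to\infty$, but its pointwise behavior does. For $k\ge-1$ the change takes place at $\beta\asymp\beta_N^*$, and for $k>0$ it is described exactly by (5). Three questions are not settled here: the form of the density at $\beta\asymp\beta_N^*$ for $k\le0$, pointwise convergence for $-2<k<-1$ when $\beta\ll\beta_N^*$, and the behavior at the edges $y=\pm R$.

---

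# Supplementary Material

We write $f=-v'$ for the pair force. For $k\ge-1$ it is positive, nonincreasing and convex.

## I. The weak law and the comparison of gaps for $k\ge-1$

### A. The weak law

Consider $M\to\infty$ particles with $\beta L_M^2\to\infty$. We show that $\langle x_i\rangle/L_M\to Y(s)$ when $i/M\to s\in(0,1)$. This is essentially known [7–11]. We include the argument because we need it over the whole temperature range.

Let $x^*$ minimize $E$ on the closed chamber, and let $r=|x-x^*|$. The Hessian of $E$ is at least the identity, so $r\,\partial_rE\ge r^2$ along rays from $x^*$. Integration by parts along these rays gives $\beta\langle r\,\partial_rE\rangle\le M$. Hence

$$
\frac1M\sum_i\big(\langle x_i\rangle-x_i^*\big)^2\le\frac1\beta=o(L_M^2).
$$

Monotone functions that converge in measure to a continuous function converge locally uniformly. It therefore suffices to show that $Y_M(s)=x^*_{\lceil sM\rceil}/L_M$ tends to $Y(s)$.

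*The case $k<1$.* For $-2<k<1$, the measure $\rho\,dy$ is the unique minimizer, among probability measures, of

$$
\frac12\int y^2d\mu+\frac12\iint v(|y-y'|)\,d\mu\,d\mu.\tag{S1}
$$

This is proved in [11], where the trap is written as a quadratic pair attraction.

In the variables $y_i=x_i/L_M$, the quantity $E/(ML_M^2)$ is (S1) for the empirical measure with the diagonal removed, up to a constant if $k=0$. Sampling the $y_i$ independently from $\rho$ shows that its minimum is asymptotically at most that of (S1). The empirical measures of the minimizers are tight, because the trap dominates $v$ at infinity. Truncating $v$ from above and using lower semicontinuity shows that every limit point minimizes (S1). So $Y_M\to Y$.

*The case $k\ge1$.* Now

$$
\frac{E}{ML_M^2}=\frac1{2M}\sum_iy_i^2+J\sum_{r<M}w_r\,\frac1M\sum_i\Big(\frac{M(y_{i+r}-y_i)}{r}\Big)^{-k},\tag{S2}
$$

where $w_r=r^{-k}$ for $k>1$ and $w_r=1/(r\ln M)$ for $k=1$. The total weight tends to $\zeta_k$, and the weight of $r>M/\ln M$ tends to zero. For $y_i=Y((i-\frac12)/M)$, bounded convergence shows that (S2) tends to

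$$
\mathcal I(Y)=\int_0^1\Big[\frac{Y^2}2+J\zeta_k(Y')^{-k}\Big]ds.
$$

So $Y_M$ is bounded in $L^2$, and a subsequence converges almost everywhere to a monotone function $\bar Y$. Partition a compact subinterval of $(0,1)$ at continuity points of $\bar Y$, and apply Jensen's inequality to the inner sum in (S2) on each piece. The resulting lower bound converges uniformly in $r\le M/\ln M$. Refining the partition and using Fatou's lemma gives $\mathcal I(\bar Y)\le\mathcal I(Y)$, where $\bar Y'$ is the almost everywhere derivative.

By (2), the pressure $\mathsf P=kJ\zeta_k(Y')^{-k-1}$ vanishes at $s=0,1$ and satisfies $\mathsf P'=-Y$. Therefore $\int Y\bar Y=\int\mathsf P\,d\bar Y\ge\int\mathsf P\bar Y'$, with equality if $\bar Y$ is replaced by $Y$. Convexity of $t^{-k}$ now gives

$$
\mathcal I(\bar Y)-\mathcal I(Y)\ge\frac12\int(\bar Y-Y)^2+\int Y(\bar Y-Y)-\int\mathsf P\,(\bar Y'-Y')\ge\frac12\int(\bar Y-Y)^2.
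$$

Hence $\bar Y=Y$.

### B. Monotonicity of $G(p,q)$

We adapt the comparison of gap processes from [19]. Replace $v$ by $v_\varepsilon=v+\varepsilon r^{-2}$. The force $f_\varepsilon$ is still positive, nonincreasing and convex. At fixed $N$, all polynomial moments converge as $\varepsilon\to0$, by dominated convergence. So it suffices to treat $v_\varepsilon$.

Consider the Langevin dynamics $dx=-\nabla E\,dt+\sqrt{2/\beta}\,dB$ in the chamber. Let $g$ be the smallest gap. Summing the pair forces over the particles to the right of that gap gives

$$
|\nabla E|^2\ge\frac{f_\varepsilon(g)^2}{2N}-|x|^2.
$$

Also $\Delta E\le C_N(1+v_\varepsilon''(g))$, and $v_\varepsilon''=o(f_\varepsilon^2)$ at zero. Thus $\beta^{-1}\Delta E-|\nabla E|^2$ is at most a constant times $1+E-\min E$. By the Lyapunov criterion there is neither collision nor explosion, and the Gibbs measure is invariant. By convexity, two solutions with the same noise approach each other at rate $e^{-t}$. So the mean gaps converge to their equilibrium values from any starting point.

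In this subsection write $g_i=x_{i+1}-x_i$. Its drift is

$$
-g_i+2f_\varepsilon(g_i)-\sum_{j\ne i,i+1}\big[f_\varepsilon(d_j)-f_\varepsilon(d_j+g_i)\big],\tag{S3}
$$

where $d_j$ is the distance from particle $j$ to the nearer of the particles $i,i+1$. Each bracket is nonnegative, and by convexity it is nonincreasing in $d_j$. Hence (S3) is nondecreasing in every other gap, and it decreases when a particle is added at either end.

Run a gas together with a second gas that has one more particle at one end. Give the common particles the same initial positions and the same noises, and let $g_i,g_i'$ be the corresponding gaps. The differences $g_i'-g_i$ are continuously differentiable in time, and the drifts are locally Lipschitz. The two monotonicity properties give

$$
\frac d{dt}\sum_i(g_i'-g_i)_+^2\le C\sum_i(g_i'-g_i)_+^2
$$

on every bounded time interval, with a finite random $C$. So $g_i'\le g_i$ at all times. Taking expectations and letting $t\to\infty$ gives $G(p+1,q)\le G(p,q)$ and $G(p,q+1)\le G(p,q)$.

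## II. Variance bounds for $k\ge-1$

We prove Proposition 2. The center of mass is independent of the gaps and has variance $T/(N\kappa)$. This gives $\sigma_j^2\ge\tau$ for $k>0$.

### A. Upper bounds from the Hessian

Let $k>-1$. On $B=B_\delta$ define the deterministic form

$$
Q_0(u)=\kappa\sum_{j\in B}u_j^2+\sum_{i<j\ \text{in}\ B}\frac{(u_j-u_i)^2}{(j-i)^{k+2}}.
$$

For $\ell$ supported in $B$, write $\ell\cdot u=Q_0(w,u)$. By the Cauchy–Schwarz inequality,

$$
(\ell\cdot u)^2\le H''(u)\Big[\kappa\sum_{j\in B}w_j^2+\sum_{i<j\ \text{in}\ B}\frac{(w_j-w_i)^2}{(j-i)^{2k+4}\,v''(\xi_j-\xi_i)}\Big].
$$

Proposition 1 and (L2) give $\langle1/v''(\xi_j-\xi_i)\rangle\le C(j-i)^{k+2}$. So (8) yields

$$
\operatorname{Var}(\ell\cdot\xi)\le CT\,Q_0(w)=CT\sup_u\frac{(\ell\cdot u)^2}{Q_0(u)}.\tag{S4}
$$

To evaluate the supremum, extend $u$ by reflection to a cycle of length $2n$, where $n=|B|$. The folding map is two-to-one and does not increase distances, so the analogue of $Q_0$ on the cycle is at most $4Q_0(u)$. Write $u_j=\sum_{-n<l\le n}\hat u_le^{\mathrm i\pi lj/n}$ and $\Sigma(t)=\sum_{1\le r\le t}r^{-k}$. For the mode $l\neq0$, keep only the pairs at distance $r\le n/|l|$. For $l=0$, use $\kappa\asymp\Sigma(N)/N^2$. This gives

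$$
Q_0(u)\ge\frac cN\sum_l\bar l^{\,2}\,\Sigma(N/\bar l)\,|\hat u_l|^2,\qquad\bar l=\max(|l|,1).
$$

With $d=|j-i|$, the Cauchy–Schwarz inequality then gives

$$
\frac{u_j^2}{Q_0(u)}\le C\sum_{l=1}^N\frac{N}{l^2\Sigma(N/l)},\qquad
\frac{(u_j-u_i)^2}{Q_0(u)}\le C\sum_{l=1}^N\frac{N\min(1,l^2d^2/N^2)}{l^2\Sigma(N/l)}.
$$

For $k>0$ we have $\Sigma(N)\le Cl^{1-\eta}\Sigma(N/l)$, and therefore

$$
u_j^2\le\frac{C\,Q_0(u)}{N\kappa},\qquad(u_j-u_i)^2\le C\Big(\frac dN\Big)^\eta\frac{Q_0(u)}{N\kappa}.\tag{S5}
$$

With (S4), this proves (i) for $k>0$ and completes (ii).

For $-1<k\le0$ we have $N/(l^2\Sigma(N/l))\asymp N^kl^{-1-k}\le1/l$. The first sum is $O(1)$ for $k<0$ and $O(\ln N)$ for $k=0$, which proves (i). The second sum gives

$$
\operatorname{Var}(\xi_j-\xi_i)\le CT\ln(2d).\tag{S6}
$$

For $k=-1$, both (i) and (S6) follow from $\sigma_j^2\le T/\kappa=T$.

### B. A bound uniform in the temperature for $-1\le k\le0$

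Let $F=\xi_q-\xi_p$ with $p<q$ in the bulk. We show that $\operatorname{Var}F\le C(q-p)$. For $T\le1$ this follows from (S6), so let $T\ge1$. We use the Helffer–Sjöstrand representation [22] and keep the term that (8) discards.

Work first with $v_\varepsilon$, at fixed $N$. Let $\mathcal L=\Delta-\nabla U\cdot\nabla$ and $\varphi=\int_0^\infty(e^{t\mathcal L}F-\langle F\rangle)\,dt$. By the contraction in Sec. I B, $\varphi$ is Lipschitz. It solves $-\mathcal L\varphi=F-\langle F\rangle$, so it is smooth in the chamber. Integrating by parts in this equation and in its gradient gives

$$
\operatorname{Var}F=\langle\nabla F\cdot\nabla\varphi\rangle=\Big\langle\sum_{i,j}(\partial_i\partial_j\varphi)^2+\frac1TH''(\nabla\varphi)\Big\rangle.\tag{S7}
$$

The integrations are justified by compactly supported cutoffs $\chi_n=\chi(U-n)$, since $\nabla\varphi$ is bounded and $\langle|\nabla\chi_n|^2\rangle\to0$.

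Put $D_i=\partial_{i+1}-\partial_i$ and $h_i=\min(g_{i-1},g_{i+1})$. Since $D_ih_i=-1$, one more integration by parts gives

$$
\langle D_i\varphi\rangle=\langle h_iD_i^2\varphi\rangle-\frac1T\langle h_i\,D_iH\,D_i\varphi\rangle.
$$

The sum of the left side over $p\le i<q$ is $\operatorname{Var}F$. With $c_i=\kappa/4+v_\varepsilon''(g_i)$ we have

$$
\sum_ic_i(D_i\varphi)^2\le H''(\nabla\varphi),\qquad\sum_i(D_i^2\varphi)^2\le C\sum_{i,j}(\partial_i\partial_j\varphi)^2.
$$

As in (S3), $D_iH=\kappa g_i-2f_\varepsilon(g_i)+S_i$, where $S_i\ge0$ is the sum over $j$, now in the variables $\xi$. The Cauchy–Schwarz inequality and (S7) give

$$
\operatorname{Var}F\le C\sum_{i=p}^{q-1}\Big\langle h_i^2+\frac{h_i^2\,(\kappa g_i+f_\varepsilon(g_i)+S_i)^2}{T\,c_i}\Big\rangle.\tag{S8}
$$

We now remove $\varepsilon$. Let $W_\varepsilon=\varepsilon\sum_{j<l}(\xi_l-\xi_j)^{-2}$. Since $h_i\le d_j$ and $c_i\ge\kappa/4+6\varepsilon g_i^{-4}$, the added force contributes at most $C_N\langle h_i^2W_\varepsilon+W_\varepsilon^2\rangle$ to each term. This tends to zero by dominated convergence, because the weight contains the factor $e^{-W_\varepsilon/T}$. So (S8) holds for $\varepsilon=0$, with a universal constant.

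It remains to bound each term of (S8) by a constant. All positive moments of $g_i$ and $h_i$ are bounded, by Proposition 1 and (L2). For $k=-1$ we have $S_i=0$, $f=J$ and $c_i=1/4$, and we are done.

For $-1<k\le0$ we have $\kappa\le1$, $1/c_i\le Cg_i^{k+2}$ and $f(g_i)^2/c_i\le Cg_i^{|k|}$. Only $S_i$ needs attention. Bound its $j$th term by $f(d_j)$ if $d_j\le1$, and by $g_iv''(d_j)$ otherwise. Using $h_i\le d_j$ again,

$$
h_iS_i\le C(1+h_ig_i)\sum_j(1+d_j)^{-k-2}.
$$

Let $j\in B_{\delta/2}$ be $l$ labels away from the pair $i,i+1$. Then $\langle d_j\rangle\ge cl$, and $\operatorname{Var}d_j\le CTl^{1/4}$ by (S6). By (L1), the density of $d_j$ on $[0,\langle d_j\rangle/2]$ is at most $Cl^{-1}\min(1,T^4l^{-7})$. Hence

$$
\big\|(1+d_j)^{-k-2}\big\|_{L^4}\le Cl^{-k-2}+C\min(l^{-1/4},\,Tl^{-2}).
$$

The same bound holds for $j\notin B_{\delta/2}$, by comparison with the last label of $B_{\delta/2}$ on that side, since $l\asymp N$ for both. The sum over $j$ is at most $CT^{3/7}$. By the Minkowski and Cauchy–Schwarz inequalities, the contribution of $S_i$ to (S8) is at most $CT^{6/7}/T\le C$. This proves the first part of (iii).

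### C. Divergence of $\sigma_i$ for $-1\le k\le0$

This is an argument of Mermin–Wagner type. Let $\tau\to\infty$, and suppose that $\sigma_i$ stays bounded along a subsequence of bulk labels.

For $l\le\delta N/2$, the variable $\xi_{i\pm l}$ has mean at distance at least $cl$ from $m_i$. By Sec. II B its standard deviation is at most $C\sqrt l$. Let $\mathcal N_t$ be the number of particles within distance $t\ge1$ of $m_i$. By (L1), $\operatorname{Prob}(\mathcal N_t>2l)\le Ce^{-c\sqrt l}$ for $Ct\le l\le\delta N/2$. Since $\mathcal N_t\le N$,

$$
\langle\mathcal N_t^2\rangle\le Ct^2\qquad(t\ge1).\tag{S9}
$$

For $\psi\in C_c^\infty(\mathbb R)$, let $X_j=\psi(\xi_j-m_i)$ and $W=X\cdot\nabla U-\operatorname{div}X$. Integration by parts gives $\langle X_i\rangle=\operatorname{Cov}(\xi_i,W)$, and shows that $\langle W^2\rangle$ equals the last average in

$$
\langle X_i\rangle^2\le\sigma_i^2\,\Big\langle\sum_j\psi'(\xi_j-m_i)^2+\frac1TH''(X)\Big\rangle.\tag{S10}
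$$

As before, we prove this for $v_\varepsilon$ and let $\varepsilon\to0$. The extra term in $H''(X)$ is at most $6\|\psi'\|_\infty^2W_\varepsilon$, whose mean vanishes in the limit.

Write $[z]=\sqrt{1+z^2}$ and take $\psi(z)=\chi(\Lambda^{-1}\log_2[z])$. Here $\Lambda\ge1$, and $\chi$ is smooth with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Divide the line into shells $2^r\le[\xi-m_i]<2^{r+1}$, $r\ge0$.

A pair of particles in shells $r\le r'$ contributes to $H''(X)$ only if $r\le\Lambda$. It then contributes at most

$$
C\Lambda^{-2}(1+r'-r)^2\,2^{-(k+2)r'}.
$$

For $r'\le r+1$ this follows from $|\psi'(z)|\le C/(\Lambda[z])$ and $k\le0$. For $r'\ge r+2$ it follows because the two particles are at least $2^{r'-1}$ apart.

By (S9), the mean number of such pairs is at most $C2^{r+r'}$. The sum over $r'$ converges for $k>-1$, and there is no pair term for $k=-1$. So the last average in (S10) is at most

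$$
\frac C{\Lambda^2}+\frac CT\Big(\kappa\,2^\Lambda+\frac{2^{|k|\Lambda}}{\Lambda}\Big).
$$

For $k<0$ we have $T=\tau\to\infty$, and we let $\Lambda\to\infty$ slowly. For $k=0$ we have $T=\tau/\ln N$ and $\kappa=1/N$, and we take $\Lambda=\frac12\log_2N$. In both cases the bound tends to zero, while $\langle X_i\rangle\to1$. This contradicts (S10) and completes the proof of Proposition 2.

## III. Gaussian fluctuations of one particle for $k>0$

We prove Proposition 3. Put $Q_N(u)=H''(u)/(N\kappa)$ and $y=Y(s)$.

### A. The limiting quadratic form

For functions on $(-R,R)$ define

$$
Q(u)=\int u^2\rho+\begin{cases}\dfrac12\displaystyle\iint v''(|z-z'|)\,(u(z)-u(z'))^2\rho(z)\rho(z')\,dz\,dz',&0<k<1,\\[3mm] Jk(k+1)\zeta_k\displaystyle\int(u')^2\rho^{k+1},&k\ge1.\end{cases}
$$

Let $\mathcal H$ be the closure of $C_c^\infty(-R,R)$ for this norm. On compact subintervals, $Q$ controls the Sobolev norm of order $\min(\frac{k+1}2,1)>\frac12$. So evaluation at an interior point is a bounded functional on $\mathcal H$, and it depends continuously on the point.

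*Every bounded continuous $u$ with $Q(u)<\infty$ belongs to $\mathcal H$.* To see this, let $\chi_\delta$ equal $1$ within $\delta$ of $\pm R$, vanish beyond $2\delta$, and be linear in between. For $k\ge1$, $Q(\chi_\delta)=O(\delta^{1/k})$. For $k<1$, use $\rho(z')\le C(\delta+|z-z'|)^\gamma$ for $z$ in the support of $\chi_\delta$. This gives $Q(\chi_\delta)=O(\delta^{2\gamma-k})=O(\delta)$.

Now $Q(\chi_\delta u)$ is at most $2\|u\|_\infty^2Q(\chi_\delta)$ plus twice the part of $Q(u)$ in which $z$ is within $2\delta$ of an edge. Hence $Q(\chi_\delta u)\to0$. The compactly supported function $(1-\chi_\delta)u$ lies in $\mathcal H$ by mollification, which proves the claim.

In particular polynomials belong to $\mathcal H$. For a polynomial $u$ and $\psi\in C_c^\infty$, write $Q(u,\psi)=\int\psi\,(\mathcal Au)\,\rho$. We check that $\mathcal AP_n=\lambda_nP_n$.

For $k\ge1$, Eq. (2) gives

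$$
\mathcal Au=u-\frac k2(R^2-z^2)u''+(k+1)zu'.
$$

This is a Gegenbauer operator, with eigenvalues $(n+1)(1+kn/2)$.

For $k<1$, the relation $(v*\rho)''=-1$ on $(-R,R)$ gives

$$
\mathcal Au=u+\mathrm{PV}\!\int v''(|z-z'|)\,(u(z)-u(z'))\,\rho(z')\,dz'=-\big(v*(\rho u)\big)''.
$$

Here $P_n(Rt)\propto C_n^{k/2+1}(t)$. We use three classical identities, the second of which is Eq. (2.15) of [18]:

$$
\frac d{dt}\Big[(1-t^2)^{\frac{k+1}2}C_n^{k/2+1}(t)\Big]=-\frac{(n+1)(n+k+1)}k(1-t^2)^{\frac{k-1}2}C_{n+1}^{k/2}(t),
$$

$$
\int_{-1}^1\frac{(1-t'^2)^{\frac{k-1}2}C_n^{k/2}(t')}{|t-t'|^k}\,dt'=\frac{\pi\,\Gamma(n+k)}{n!\,\Gamma(k)\cos(\pi k/2)}\,C_n^{k/2}(t),\qquad\frac d{dt}C_{n+1}^{k/2}=k\,C_n^{k/2+1}.
$$

They show that $P_n$ is an eigenfunction with eigenvalue proportional to $\Gamma(n+k+2)/n!$. The constant is fixed by $\mathcal A1=1$.

Polynomials are dense in $L^2(\rho)$, so the functions $P_n/\sqrt{\lambda_n}$ form an orthonormal basis of $\mathcal H$. Let $K\in\mathcal H$ represent evaluation at $y$. Then $V(y)=K(y)=Q(K)$, so $V$ is finite and continuous, and

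$$
V(y)-2u(y)+Q(u)=Q(u-K)\ge0\qquad(u\in\mathcal H).\tag{S11}
$$

### B. Convergence of the Hessian

Call a deterministic sequence of configurations *regular* if $g_j/Y'(j/N)\to1$ uniformly on every $B_\delta$. We claim that, along a regular sequence,

$$
Q_N(X)\to Q(\psi)\quad\text{for }X_j=\psi(Y(j/N)),\ \psi\in C_c^\infty(-R,R),\tag{S12}
$$

$$
\limsup_N\ \max_u\,[2u_i-Q_N(u)]\le V(y).\tag{S13}
$$

The trap part of $Q_N$ is $N^{-1}\sum u_j^2$. For $k<1$ the pair part is

$$
\frac1{N^2}\sum_{j<l}v''\Big(\frac{\xi_l-\xi_j}N\Big)(u_l-u_j)^2.
$$

For $k\ge1$, with the weights $w_r$ of (S2), it is

$$
Jk(k+1)\sum_rw_r\,\frac1N\sum_j\Big(\frac r{\xi_{j+r}-\xi_j}\Big)^{k+2}\Big(\frac{N(u_{j+r}-u_j)}r\Big)^2.
$$

For $u=X$, a nonzero term has at least one label in a fixed bulk, so $\xi_l-\xi_j\ge c(l-j)$. For $k<1$ the summands are then at most $C((l-j)/N)^{-k}$, and (S12) follows by dominated convergence. For $k\ge1$ the averages over $j$ are bounded, and they tend to $\int(\psi')^2\rho^{k+1}$ uniformly in $r\le N/\ln N$. This again gives (S12).

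Next let $u$ be the unique maximizer in (S13), so that $u_i=Q_N(u)\ge0$. Truncating $u$ to $[0,u_i]$ does not increase $Q_N$, so $0\le u_j\le u_i$ for all $j$. Regularity gives $H''\ge cQ_0$ for each bulk. By (S5), $u_i$ is bounded and $u_j$ is locally equicontinuous in $j/N$.

Along a subsequence, therefore, $u_j-u_\infty(Y(j/N))\to0$ uniformly on each bulk, with $u_\infty$ bounded and continuous. Moreover $Q(u_\infty)\le\liminf Q_N(u)$. For $k<1$ this is Fatou's lemma. For $k\ge1$, the difference quotients converge in distributions along every sequence $r=r_N\le N/\ln N$. Weak lower semicontinuity of the $L^2$ norm on compact subintervals then bounds the averages over $j$ from below, uniformly in such $r$.

By Sec. III A, $u_\infty\in\mathcal H$. So (S13) follows from (S11).

### C. The central limit theorem

Since $\tau$ is bounded, $T=\tau N\kappa\le N^{-c}$. By (8) and (L2), $\operatorname{Var}g_j\le T\langle1/v''(g_j)\rangle\le CT$ in the bulk. By (L1) and Proposition 1, for each fixed $\delta$ and all large $N$,

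$$
\operatorname{Prob}\Big(\max_{j\in B_\delta}|g_j/Y'(j/N)-1|>\delta\Big)\le e^{-N^{c'}},
$$

with $c'>0$ independent of $\delta$. Let $\delta\to0$ slowly. We obtain events of probability at least $1-e^{-N^{c'}}$ such that every sequence of configurations taken from them is regular. So (S12) and (S13) hold uniformly on these events.

The complements do not affect the averages. The maximum in (S13) is always at most $N$. Also $Q_N(X)\le N^C(1+g_{\min}^{-k-2})$, and

$$
Jg_{\min}^{-k}\le H\le N^C+(U-\min U).
$$

Convexity and a dilation by $2$ about the minimizer give $\langle e^{(U-\min U)/2}\rangle\le2^N$. Hence $\langle Q_N(X)^2\rangle\le N^C$.

Put $Z=(\xi_i-m_i)/\sqrt\tau$ and $W=\sqrt\tau\,X\cdot\nabla U$. By (8) and (S13), $\limsup\langle Z^2\rangle\le V(y)$. For $k>0$ the weight vanishes to infinite order at collisions. Integration by parts gives, for $h(z)=z$ or $h(z)=e^{\mathrm itz}$,

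$$
\langle Wh(Z)\rangle=X_i\langle h'(Z)\rangle,\qquad\langle W^2\rangle=\langle Q_N(X)\rangle\to Q(\psi).
$$

Therefore, by (S11),

$$
\limsup\langle(Z-W)^2\rangle\le V(y)-2\psi(y)+Q(\psi)=Q(\psi-K).
$$

Letting $\psi\to K$ in $\mathcal H$, we obtain Stein's relation

$$
\langle Ze^{\mathrm itZ}\rangle-\mathrm it\,V(y)\langle e^{\mathrm itZ}\rangle\to0.
$$

Since $Z$ is bounded in $L^2$, the characteristic function $\Phi$ of any limit law solves $\Phi'(t)=-tV(y)\Phi(t)$. This proves Proposition 3.

## IV. The case $-2<k<-1$

Let $\alpha=-k\in(1,2)$ and $T=\tau\to0$. Put $\Theta(\xi)=N\int_{-\infty}^{\xi/N}\rho$. We prove that, for every $\varepsilon\in(0,\frac12)$,

$$
\big\langle\#\{j:|\Theta(\xi_j)-j+\tfrac12|>\varepsilon\}\big\rangle=o(N).\tag{S14}
$$

This implies (b). Indeed, the set of $y$ for which $\Theta(Ny)$ is within $\varepsilon$ of a half-integer has mass $2\varepsilon$ under $\rho$, and by (S14) it has mass $1-o(1)$ under $n_N$. It suffices to prove (S14) along a subsequence of any given subsequence.

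We use the following theorem [23]: *among periodic configurations on the line of density $r$, the equally spaced one minimizes the energy per particle for the pair potential $e^{-t\xi^2}$, for every $t>0$.* Summed over ordered pairs, with the diagonal included, the minimal energy per unit length is

$$
e_t(r)=r\sum_{l\in\mathbb Z}e^{-tl^2/r^2}.
$$

By Poisson summation, $\bar e_t(r)=e_t(r)-\sqrt{\pi/t}\,r^2$ is nonnegative, and it is bounded for $r\ge\rho(0)$. Note that $\rho\ge\rho(0)>0$ on $(-R,R)$. Put $\Phi(t)=\int_{-R}^R\bar e_t(\rho(y))\,dy$.

### A. Upper bound on the energy

Let $\nu=\sum_j\delta_{\xi_j}-d\Theta$ and $D(\xi)=\nu((-\infty,\xi])$. Since $\rho$ minimizes (S1), the function $\omega(y)=y^2/2+v*\rho(y)-\text{const}$ vanishes on $[-R,R]$ and is nonnegative. Up to an additive constant, which we drop,

$$
H=\mathcal F+N^{1+\alpha}\sum_j\omega(\xi_j/N),\qquad\mathcal F=\frac12\iint v\,d\nu\,d\nu=c\int|q|^{1-\alpha}|\hat D(q)|^2dq.
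$$

Write $v(r)=2\int_0^\infty(e^{-tr^2}-1)\,d\mu(t)$, where $d\mu=c\,t^{-1-\alpha/2}dt$. With $\phi_t(\xi)=(4t/\pi)^{1/4}e^{-2t\xi^2}$,

$$
\mathcal F=\int\mathcal F_t\,d\mu(t),\qquad\mathcal F_t=\iint e^{-t(\xi-\xi')^2}d\nu\,d\nu=\int(\phi_t*\nu)^2d\xi.
$$

We construct a trial law. The cells $\Theta^{-1}((j-1,j))$ have bounded length. Let $Z_j$ be independent, with law $d\Theta$ on the $j$th cell and mean $z_j$, and set $\xi_j=z_j+T(Z_j-z_j)$. This law has entropy $N\ln T-O(N)$, and $\omega(\xi_j/N)=0$ under it. Denote its averages by $\langle\cdot\rangle'$.

Under the trial law $|D|\le1$, and $D$ is supported in $[-NR,NR]$. So $\mathcal F_t\le CN\|\phi_t'\|_1^2\le CN\sqrt t$. The mean of $\nu$ has zero charge and zero dipole moment in each cell, so it is the second derivative of a bounded function supported in $[-NR,NR]$. Its contribution to $\langle\mathcal F_t\rangle'$ is at most $CN\|\phi_t''\|_1^2\le CNt^{3/2}$. By independence, the fluctuations contribute at most $2\sum_j\langle1-e^{-t(\xi_j-z_j)^2}\rangle'\le CNt$. Hence

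$$
\langle\mathcal F_t\rangle'\le CN\min(t,\sqrt t),
$$

which is $\mu$-integrable because $1<\alpha<2$.

For fixed $t$, the function $\phi_t*\nu=\phi_t'*D$ is bounded, and it decays rapidly outside $[-NR,NR]$. Near $Ny$, with $|y|<R$, the trial configuration is within $o(1)$ of a lattice of density $\rho(y)$. So $\langle\mathcal F_t\rangle'/N\to\Phi(t)$, and $\langle\mathcal F\rangle'/N\to\int\Phi\,d\mu$.

The integral of $e^{-H}$ over the chamber is at most $(N\int e^{-\omega})^N/N!\le e^{CN}$. So the entropy of the Gibbs measure is at most $\langle H\rangle+CN$. The Gibbs variational principle now gives

$$
(1-T)\langle H\rangle\le\langle\mathcal F\rangle'+CNT(1+|\ln T|),
$$

and therefore

$$
\limsup\frac{\langle\mathcal F\rangle}N\le\int\Phi\,d\mu.\tag{S15}
$$

For $\psi\in C_c^\infty$, the Fourier form of $\mathcal F$ gives $|\int\psi(\xi/N)\,d\nu|^2\le C_\psi N^{-\alpha}\mathcal F$. So the empirical measure of the $\xi_j/N$ converges weakly to $\rho$, in probability.

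### B. Equal spacing

For an interval $I$ with closure in $(-R,R)$, let $\Pi(I)=\sum_{\xi_i,\xi_j\in NI}e^{-t(\xi_i-\xi_j)^2}$. Repeat the particles in $NI$ periodically, with period $N|I|+\sqrt N$. This adds only $o(1)$ to the sum per period. The theorem quoted above gives

$$
\liminf\frac{\langle\Pi(I)\rangle}N\ge|I|\,e_t\Big(\frac1{|I|}\int_I\rho\Big).
$$

Let $0\le\chi\le1$ be continuous with compact support in $(-R,R)$, and put $\Pi_\chi=\int\chi(\xi/N)\big(\sum_j\phi_t(\xi-\xi_j)\big)^2d\xi$. Expanding the square and using weak convergence,

$$
\Big\langle\int\chi(\xi/N)(\phi_t*\nu)^2d\xi\Big\rangle=\langle\Pi_\chi\rangle-N\sqrt{\pi/t}\int\chi\rho^2+o(N).
$$

For any fixed finite family of disjoint intervals, $\Pi_\chi\ge(1-o(1))\sum_I(\inf_I\chi)\,\Pi(I)$. Taking the intervals small, we get

$$
\liminf\frac1N\Big\langle\int\chi(\xi/N)(\phi_t*\nu)^2d\xi\Big\rangle\ge\int_{-R}^R\chi\,\bar e_t(\rho).\tag{S16}
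$$

By approximation from below, (S16) holds for every continuous $0\le\chi\le1$.

Taking $\chi=1$ and comparing with (S15) shows that $\langle\mathcal F_t\rangle/N\to\Phi(t)$ in $L^1(\mu)$. Along a subsequence, the convergence holds for almost every $t$. For such $t$, applying (S16) to $1-\chi$ shows that (S16) is a limit and an equality. Letting $\chi$ decrease to the indicator of a compact interval $I$,

$$
\limsup\frac{\langle\Pi(I)\rangle}N\le\int_Ie_t(\rho).
$$

Subtract the diagonal terms, and let $\rho_+=\max_I\rho$. The mean number of pairs in $NI$ at distance at most $(1-\varepsilon)/\rho_+$, divided by $N$, has upper limit at most

$$
2\,e^{t(1-\varepsilon)^2/\rho_+^2}\sum_{l\ge1}e^{-tl^2/\rho_+^2}.
$$

This tends to zero as $t\to\infty$.

Now cover a compact part of $(-R,R)$ by small intervals. It follows that, for every $\varepsilon$, on average only $o(N)$ of the increments $\Theta(\xi_{j+1})-\Theta(\xi_j)$ are below $1-2\varepsilon$. The increments are nonnegative and their sum is at most $N$. Hence

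$$
\Big\langle\sum_j|\Theta(\xi_{j+1})-\Theta(\xi_j)-1|\Big\rangle=o(N).\tag{S17}
$$

### C. The position of the lattice

Fix $M\ge1$, and let $\bar D(\xi)$ be the average of $D$ over $[\xi,\xi+M]$. The squared Fourier multiplier of this average is at most $\min(1,4/(Mq)^2)\le C|Mq|^{1-\alpha}$. So (S15) gives

$$
\Big\langle\int\bar D^2\Big\rangle\le CM^{1-\alpha}N.
$$

Fix a compact interval $I\subset(-R,R)$, and consider the labels $j$ with $\xi_j\in NI$. By (S17), on average all but $o(N)$ of them have the following property. On $[\xi_j,\xi_{j+1}+M]$ the function $D$ is, up to $o(1)$, a sawtooth of height one, bounded period and mean $j-\frac12-\Theta(\xi_j)$. For such $j$,

$$
\big|\bar D(\xi)-\big(j-\tfrac12-\Theta(\xi_j)\big)\big|\le\frac CM+o(1)\qquad\text{on }[\xi_j,\xi_{j+1}],
$$

and this interval has length at least $c_I>0$.

For $M$ large, the mean number of labels counted in (S14) with $\xi_j\in NI$ is therefore at most $C_I\,\varepsilon^{-2}M^{1-\alpha}N+o(N)$. Let $M\to\infty$, and then let $I$ exhaust $(-R,R)$. This proves (S14) and completes the proof of the Theorem.

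## V. Summary of the average density for large $N$

| $k$ | $\beta_N^*$ | $n_N$ at fixed $\beta$ |
|---|---|---|
| $-2<k<-1$ | $N^{-k(k+1)/(k+2)}$ (only $\beta\gg\beta_N^*$ treated) | $\int\lvert n_N-\rho\rvert\to2$ |
| $k=-1$ | $1$ | marginal, see [2, 3] |
| $-1<k<0$ | $N^{-k(k+1)/(k+2)}$ | $n_N\to\rho$ on $(-R,R)$ |
| $k=0$ | $\ln N$ | $n_N\to\rho$ on $(-R,R)$ |
| $0<k<1$ | $N^{k/(k+2)}$ | $n_N\to\rho$ on $(-R,R)$ |
| $k=1$ | $N^{1/3}(\ln N)^{-2/3}$ | $n_N\to\rho$ on $(-R,R)$ |
| $1<k<2$ | $N^{(2-k)/(k+2)}$ | $n_N\to\rho$ on $(-R,R)$ |
| $k=2$ | $1$ | theta function, Eq. (6) |
| $k>2$ | $N^{(2-k)/(k+2)}$ | $\int\lvert n_N-\rho\rvert\to2$ |
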